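\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{\Large Tilt the Landscape: The Smoothed Minimax Regret of Continuum-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a learner who repeatedly picks a point of $[0,1]^d$ and observes a noisy value of an unknown $\beta$-H\"older reward function. The worst-case regret over $T$ rounds is of order $T^{(d+\beta)/(d+2\beta)}$, which is almost linear in high dimension. Faster rates are known when few actions are nearly optimal, but this property is usually assumed, or deduced from a prior on the whole function.

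We show that $d$ random numbers are enough to enforce it. An adversary chooses the function, and a Gaussian linear term of size $\rho$ is then added. We determine the minimax expected regret up to a factor $\log^2T$, for every $\beta$, $d$, $T$ and $\rho\in(0,1]$. For fixed $\rho$, it is $\sqrt T$ up to logarithms in every dimension if and only if $\beta\ge2$. For Lipschitz rewards the perturbation halves the dimension, and the upper bound extends to action sets of low intrinsic dimension with no dependence on the ambient one. The main tool is an inequality for the near-maximizers of a Gaussian process with arbitrary mean: among $n$ well-separated points, only $O(\sqrt n)$ are nearly optimal on average.
\end{abstract}

\section{Introduction}

Many sequential decisions are made over a continuum: a price, a dose, or the parameters of a controller. The reward of an action is revealed only by trying it, and only with noise. The continuum-armed bandit is the standard model for such problems. It assumes that the mean reward is smooth and places no restriction on its shape.

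This generality is costly. For $\beta$-H\"older rewards on $[0,1]^d$, the minimax regret is of order $T^{(d+\beta)/(d+2\beta)}$ up to logarithms, and the exponent tends to one as $d$ grows. The functions that force this rate are flat except for one narrow bump. They look fragile, since a slight slope would move the optimum away from the bump.

The literature offers two ways around the lower bound. One assumes that the set of nearly optimal actions is small, through a margin condition or a small zooming dimension. The other draws the entire function from a Gaussian process prior. The first does not say why its assumption should hold, and the second leaves no room for an adversary. Between them lie three questions that, to our knowledge, have not been answered. First, does the curse of dimensionality survive when an arbitrary smooth function is slightly perturbed at random? Second, how large must the perturbation be before it helps? Third, can a learner benefit without knowing its size?

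We answer these questions in the framework of smoothed analysis \cite{spielman}. The adversary picks any H\"older function $g$, and the mean reward is $g(x)+\ip{\xi}{x}$ with $\xi\sim N(0,\rho^2I)$. The perturbation is drawn once and has only $d$ degrees of freedom. It leaves all curvature and all fine structure under the adversary's control.

Our contributions are as follows.
\begin{enumerate}
\item We find the smoothed minimax regret for all $\beta$, $d$, $T$ and $\rho\le1$, up to a factor $\log^2T$ (Theorems \ref{th:upper} and \ref{th:lower}). For fixed $\rho$, the exponent of $T$ is
\[
\frac{z_++1}{z_++2},\qquad\mbox{where } z=\frac d\beta-\frac d2\ \mbox{ and }\ z_+=\max\{z,0\}.
\]
This is always below the worst-case exponent, and it equals $1/2$ exactly when $\beta\ge2$. The perturbation starts to help at $\rho\approx T^{-\beta/(d+2\beta)}$. When $z\le-1$, the whole cost of global search becomes an additive term $\rho^{-1-d/\beta}$ that does not grow with $T$. One algorithm attains all these rates without knowing $\rho$.

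\item For Lipschitz rewards on a subset of $\R^m$ of intrinsic dimension $D$, we lower the exponent from $\frac{D+1}{D+2}$ to $\frac{D+2}{D+4}$, with constants free of $m$ (Theorem \ref{th:intrinsic}). We also show that, on any compact subset of $\R^m$, almost every tilt of any Lipschitz function has zooming dimension at most half the covering dimension (Corollary \ref{cor:zoom}).

\item On the technical side, we prove a square-root bound for the near-maximizers of an arbitrary Gaussian process (Lemma \ref{lem:key}). It turns the margin condition with exponent $d/2$ into a theorem, valid in expectation and uniformly over all continuous $g$.
\end{enumerate}

\section{Literature Review}

Continuum-armed bandits were introduced by Agrawal \cite{agrawal}. Nearly tight worst-case bounds were obtained by Kleinberg \cite{kleinberg} on the interval and by Kleinberg, Slivkins and Upfal \cite{ksu} and Bubeck et al.\ \cite{bubeck} on general spaces. Liu, Wang and Singh \cite{liu} attain $T^{(d+\beta)/(d+2\beta)}$ up to logarithms for $\beta>1$; see also Singh \cite{singh}. This is the best earlier guarantee we know that holds in our model uniformly over $g$.

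The work closest to ours concerns faster rates on benign instances. Auer, Ortner and Szepesv\'ari \cite{aos} and Locatelli and Carpentier \cite{locatelli} assume a bound on the volume of the near-optimal set. The zooming and near-optimality dimensions of \cite{ksu,bubeck} measure its covering numbers, and Bull \cite{bull} treats functions with finitely many polynomial peaks. Wang, Balakrishnan and Singh \cite{wbs} characterize the optimization error through the growth of level sets. In all of these papers the size of the near-optimal set is an input to the bound. Here we derive it, with explicit dependence on $\rho$, and we show that the resulting rate is optimal.

In Bayesian optimization, Scarlett \cite{scarlett} proves regret close to $\sqrt T$ in one dimension, and Iwazaki \cite{iwazaki} and Takeno and Iwazaki \cite{takeno} treat higher dimensions. These analyses take the whole function to be drawn from a known Gaussian process, and they use the quadratic growth of its paths at the maximizer. Quadratic growth under almost every linear perturbation is also classical. It follows from Alexandrov's theorem; see Bolte, Daniilidis and Lewis \cite{bolte} for results of this kind. Section \ref{sec:ideas} explains why it does not suffice for our purpose.

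Random linear objectives have a long history in discrete optimization, through the isolation lemma \cite{mvv} and the winner-gap bounds of Beier and V\"ocking \cite{beier}. Those results show that the best solution is well ahead of the second best, which cannot happen on a continuum. Lemma \ref{lem:key} counts the competitors instead. A related square-root effect appears in the counting of caps of convex bodies by Arya, da Fonseca and Mount \cite{arya}. In online learning, smoothed analysis has mostly been applied to the contexts \cite{kannan,haghtalab}. The smoothed regret of Krishnamurthy et al.\ \cite{krishnamurthy} weakens the benchmark, whereas we compete with the exact optimum.

Our algorithm is built from known parts. Refining a grid on a shrinking region, and charging each stage its length times the suboptimality of that region, is the scheme of Wang, Deng and Ye \cite{wdy} for one-dimensional pricing. Elimination with local polynomial fits appears in \cite{wbs}, and barycentric spanners are due to Awerbuch and Kleinberg \cite{awerbuch}. What is new is the bound on the size of the surviving region and the matching lower bound.

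\section{Problem Formulation}

\subsection{Model and Assumptions}

Let $\cX=[0,1]^d$, let $\|\cdot\|$ be the Euclidean norm, fix $\beta>0$, and put $\ell=\lceil\beta\rceil-1$.

\medskip
{\noindent\bf Assumption 1.} The function $g:\cX\to\R$ is $\ell$ times continuously differentiable and satisfies:
\begin{enumerate}
\item Boundedness: $g$ and its partial derivatives of order at most $\ell$ are bounded by $1$ in absolute value;
\item H\"older continuity: every partial derivative $h$ of order $\ell$ obeys $|h(x)-h(y)|\le\|x-y\|^{\beta-\ell}$.
\end{enumerate}
We write $\cH^\beta$ for this class. It is the unit ball of a norm $\|\cdot\|_\beta$.

The adversary chooses $g\in\cH^\beta$. Then $\xi\sim N(0,\rho^2I)$ is drawn, where $0<\rho\le1$, and the mean reward is
\[
f(x)=g(x)+\ip{\xi}{x}.
\]
In round $t=1,\dots,T$ a policy $\pi$ picks $X_t\in\cX$, using past observations and possibly its own randomness. It observes $f(X_t)$ plus independent $N(0,1)$ noise. The policy knows $d$, $\beta$ and $T\ge2$. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\beta$ and may change from line to line.

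\subsection{Smoothed Minimax Regret Objective}

The regret of $\pi$ and the smoothed minimax regret are
\[
R^\pi_T(g,\rho)=E\left[\sum_{t=1}^T\Big(\max_{\cX}f-f(X_t)\Big)\right],\qquad
R^*_T(\rho)=\inf_\pi\sup_{g\in\cH^\beta}R^\pi_T(g,\rho).
\]
The expectation covers $\xi$, the noise and the policy. The adversary may tailor $g$ to $\pi$, $T$ and $\rho$, but not to the realized $\xi$.

For a function $f$ that attains its maximum on its domain, the $\eps$-optimal set is
\[
S_\eps(f)=\{x: f(x)\ge\max f-\eps\}.
\]

\section{Main Results: Shrinking-Region Algorithm}

\subsection{Preliminary Ideas}\label{sec:ideas}

It helps to take the adversary's side first. A flat $g$ is a poor choice, because the tilt pushes the optimum into a corner. The bowl $g(x)=-\frac\rho2\|x\|^2$ does better. With constant probability the optimum is then inside the cube, and $S_\eps(f)$ has width about $\min\{1,\sqrt{\eps/\rho}\}$. A H\"older function can hide a bump of height $\eps$ in a cell of side $\eps^{1/\beta}$. So the number of cells that must be inspected at accuracy $\eps$ is about
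\begin{equation}\label{eq:N}
N(\eps)=\max\left\{1,\ \eps^{-1/\beta}\min\{1,\sqrt{\eps/\rho}\}\right\}^d .
\end{equation}
Inspecting a cell takes $\eps^{-2}$ rounds at a loss of $\eps$ each, and giving up costs $T\eps$. This suggests the rate
\begin{equation}\label{eq:Psi}
\Psi(T,\rho)=\sup_{0<\eps\le1}\min\left\{T\eps,\ \frac{N(\eps)}{\eps}\right\}.
\end{equation}

The difficulty is to show that no $g$ is worse than the bowl. One could try to use quadratic growth, $\max f-f(x)\ge\gamma\|x-x^*\|^2$, which holds almost surely for some random $\gamma>0$. For $\beta=2$ this leads to a bound of order $\gamma^{-d/4}\sqrt T$. But already for $g=0$ we have $\gamma\le\min_i|\xi_i|$, so the bound has infinite mean once $d\ge4$. We therefore control the size of $S_\eps(f)$ directly, and not through its diameter.

\begin{lemma}\label{lem:key}
Let $f$ be a Gaussian process, with arbitrary mean, on a closed set $\cY\subset\R^m$. Suppose that its paths are continuous and have compact superlevel sets. Let $\mu$ be a Borel measure on $\cY$ that is finite on compact sets, let $\eps>0$, and put
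\[
\kappa=\sup_{x\in\cY}\int\exp\left(-\frac{\mathrm{Var}(f(x)-f(y))}{16\eps^2}\right)\mu(dy).
\]
If $f'$ is an independent copy of $f$ and $w=(f+f')/2$, then $S_\eps(f)\cap S_\eps(f')\subset S_\eps(w)$ and
\begin{equation}\label{eq:overlap}
E\left[\mu\big(S_\eps(f)\cap S_\eps(f')\big)\,\middle|\,w\right]\le4\kappa .
\end{equation}
Consequently, if $\mu$ is finite,
\begin{equation}\label{eq:sqrt}
E\,\mu(S_\eps(f))\le2\sqrt{\kappa\,\mu(\cY)} .
\end{equation}
\end{lemma}

For a linear perturbation and Lebesgue measure, $\kappa\le(4\sqrt\pi\,\eps/\rho)^d$. Hence
\[
E\vol(S_\eps(f))\le2\,(8\eps/\rho)^{d/2}\qquad\mbox{for every continuous $g$ on }[0,1]^d .
\]
For counting measure on $n$ points that are separated enough to make $\kappa=O(1)$, the lemma gives $O(\sqrt n)$ near-maximizers. The process $f(x)=-x^2/(2n)+\xi x$ on $\{1,\dots,n\}$, with $\rho=\eps=1$, shows that this order is attained.

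\subsection{Shrinking-Region Algorithm}

We state the guarantee first and then give the algorithm.

\begin{theorem}\label{th:upper}
Let $\pi$ be Algorithm SRA below, which does not use $\rho$. For all $T\ge2$ and $\rho\in(0,1]$,
\[
\sup_{g\in\cH^\beta}R_T^\pi(g,\rho)\le C\,\Psi(T,\rho)\log^2T .
\]
\end{theorem}

Theorem \ref{th:lower} in Section \ref{sec:lower} gives the matching lower bound. Evaluating (\ref{eq:Psi}), which we do in Appendix \ref{app:rate}, yields the following.

\begin{corollary}\label{cor:rate}
Let $z=d/\beta-d/2$ and $\rho_T=T^{-\beta/(d+2\beta)}$. Then $c\,\Psi\le R_T^*(\rho)\le C\,\Psi\log^2T$, where
\[
\Psi(T,\rho)=\begin{cases}
T^{\frac{d+\beta}{d+2\beta}} & \mbox{if }\rho\le\rho_T,\\[4pt]
\max\big\{\sqrt T,\ T^{\frac{z+1}{z+2}}\rho^{-\frac d{2z+4}}\big\} & \mbox{if }\rho>\rho_T\mbox{ and }z>-1,\\[4pt]
\max\big\{\sqrt T,\ \rho^{-1-d/\beta}\big\} & \mbox{if }\rho>\rho_T\mbox{ and }z\le-1.
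\end{cases}
\]
In particular, for $\rho>\rho_T$ the rate is $T^{\frac{d+2}{d+4}}\rho^{-\frac d{d+4}}$ when $\beta=1$, and $\rho^{-d/4}\sqrt T$ when $\beta=2$.
\end{corollary}

\noindent\hrulefill

{\noindent\bf Algorithm SRA (Shrinking-Region Algorithm):}

\medskip
{\noindent\bf Step 1. Initialization:}
\begin{enumerate}[(a)]
\item Let $\Lambda=\{0,1/\nu,\dots,1\}^d$ with $\nu=\lceil T^{1/\min\{\beta,1\}}\rceil$.
\item Let $\phi(x)\in\R^p$ list the monomials in $x$ of degree at most $\max\{\ell,1\}$.
\item For $j\ge1$, put $\eps_j=2^{-j}$. Let $\cQ_j$ partition $\cX$ into cubes of side $r_j=1/\lceil d(4p/\eps_j)^{1/\beta}\rceil$.
\item Put $n_j=\lceil24p^2\eps_j^{-2}\log T\rceil$, $\cA_1=\Lambda$ and $j=1$.
\end{enumerate}

{\noindent\bf Step 2. Sample the surviving region.} For each cell $Q\in\cQ_j$ that meets $\cA_j$:
\begin{enumerate}[(a)]
\item Choose at most $p$ points $y_1,y_2,\ldots\in\cA_j\cap Q$ such that every $x\in\cA_j\cap Q$ has a representation $\phi(x)=\sum_i\alpha_i(x)\phi(y_i)$ with all $|\alpha_i(x)|\le1$.
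\item Play each $y_i$ for $n_j$ rounds, and let $\bar Y_i$ be the average observation. Stop as soon as $T$ rounds have been used in total.
\item Put $\hat f_j(x)=\sum_i\alpha_i(x)\bar Y_i$ for $x\in\cA_j\cap Q$.
\end{enumerate}

{\noindent\bf Step 3. Shrink.} Put
\[
\cA_{j+1}=\Big\{x\in\cA_j:\ \hat f_j(x)\ge\max_{\cA_j}\hat f_j-2\eps_j\Big\},
\]
increase $j$ by one, and return to Step 2.

\noindent\hrulefill

\medskip
The points in Step 2(a) form a barycentric spanner \cite{awerbuch}. To find them, choose among the vectors $\phi(x)$, $x\in\cA_j\cap Q$, a basis of their span with the largest absolute determinant. Cramer's rule then gives $|\alpha_i(x)|\le1$.

The parameters control three sources of loss.
\begin{itemize}
\item The side $r_j$ keeps the approximation error below $\eps_j/2$. The features contain the linear functions, so the tilt adds nothing to this error.
\item The sample size $n_j$ keeps the statistical error below $\eps_j/2$.
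\item Only surviving points are played. A round of stage $j\ge2$ therefore costs $O(\eps_j)$, even in a cell where $f$ varies by much more than $\eps_j$.
\end{itemize}
Since regret is nonnegative, Theorem \ref{th:upper} also holds whenever the density of $\xi$ is at most a constant times the Gaussian one. The uniform law on $[-\rho,\rho]^d$ is an example.

\subsection{Other Action Sets and Exact Evaluations}

Lemma \ref{lem:key} does not involve the ambient dimension, so it applies well beyond the cube. Call a set $\cX\subset\R^m$ \emph{$(A,D)$-homogeneous} if, for all $0<r\le R$, every $r$-separated subset of $\cX$ inside a ball of radius $R$ has at most $A(R/r)^D$ points. Compact $D$-dimensional submanifolds are examples.

\begin{theorem}\label{th:intrinsic}
Let $\cX\subset\R^m$ be compact and $(A,D)$-homogeneous, with diameter at most $1$, and let $T\ge2$. There is a policy $\pi$ such that, for every $1$-Lipschitz $g:\cX\to\R$ and every $\rho\in(0,1]$,
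\[
R_T^\pi(g,\rho)\le C\,(T\log T)^{\frac{D+2}{D+4}}\rho^{-\frac D{D+4}},
\]
where $C$ depends only on $A$ and $D$.
\end{theorem}

The halving of the dimension also holds pathwise, with no homogeneity assumption. Let $\#_j(S)$ be the number of dyadic cubes of side $2^{-j}$ that meet $S$. We define the covering dimension of $\cX$ as $\limsup_j j^{-1}\log_2\#_j(\cX)$, and the zooming dimension of $f$ as $\limsup_j j^{-1}\log_2\#_j(S_{2^{-j}}(f))$.

\begin{corollary}\label{cor:zoom}
Let $\cX\subset\R^m$ be compact and let $g:\cX\to\R$ be $1$-Lipschitz. For Lebesgue-almost every $u\in\R^m$, the zooming dimension of $g+\ip u\cdot$ is at most half the covering dimension of $\cX$.
\end{corollary}

Finally, maximizing a function of $\cH^\beta$ to accuracy $\eps$ takes order $\eps^{-d/\beta}$ exact evaluations in the worst case \cite{novak}. For $\beta\ge2$ the tilt makes the dependence on $\eps$ logarithmic.

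\begin{corollary}\label{cor:exact}
Let $\cX=[0,1]^d$ and $\eps\le1/2$, and suppose that $f$ is observed without noise. There is an algorithm that, for all $g\in\cH^\beta$ and $\rho\in(0,1]$, returns $\hat x$ with $E[\max f-f(\hat x)]\le C\eps$. Its expected number of evaluations is at most
\[
C\rho^{-d/2}\eps^{-z}\ \mbox{ if }\beta<2,\qquad
C\rho^{-d/2}\log\tfrac1\eps\ \mbox{ if }\beta=2,\qquad
C\big(\rho^{-d/\beta}+\log\tfrac1\eps\big)\ \mbox{ if }\beta>2 .
\]
\end{corollary}

These three statements are proved in Appendices \ref{app:intrinsic} and \ref{app:cor}.

\section{Proof of Theorem \ref{th:upper}}

We first prove Lemma \ref{lem:key}. We then convert it into a bound on the number of near-optimal cells, and finally add up the costs of the stages.

If one point is nearly optimal for two independent copies of $f$, then their difference must be almost constant on the near-optimal set of their average. The difference is independent of the average, so this is unlikely when that set is large. To quantify it we use characteristic functions, in the manner of Esseen's concentration inequality \cite{esseen}.

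\medskip
{\noindent\bf Proof of Lemma \ref{lem:key}.} Put $v=(f-f')/2$, so that $f=w+v$ and $f'=w-v$. The processes $w$ and $v$ are jointly Gaussian and uncorrelated, hence independent. Moreover, $v$ is centered and
\[
\mathrm{Var}(v(x)-v(y))=\tfrac12\mathrm{Var}(f(x)-f(y)).
\]
Write $S=S_\eps(w)$. This set is compact, because it is closed and lies in the union of a superlevel set of $f$ and one of $f'$.

Suppose that $x_0\in S_\eps(f)\cap S_\eps(f')$. For every $y\in\cY$,
\[
w(y)+v(y)\le w(x_0)+v(x_0)+\eps,\qquad w(y)-v(y)\le w(x_0)-v(x_0)+\eps .
\]
Adding the two inequalities shows that $x_0\in S$, which is the claimed inclusion. If $y\in S$, then $w(x_0)-w(y)\le\eps$, and the two inequalities give
\begin{equation}\label{eq:flat}
|v(y)-v(x_0)|\le2\eps .
\end{equation}

If $\mu(S)=0$, then (\ref{eq:overlap}) is trivial, so assume $\mu(S)>0$. Define
\[
F=\int_Se^{iv(y)/(2\eps)}\mu(dy).
\]
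Whenever a point $x_0$ as above exists, (\ref{eq:flat}) implies
\[
|F|\ge\int_S\cos\left(\frac{v(y)-v(x_0)}{2\eps}\right)\mu(dy)\ge\mu(S)\cos1\ge\frac{\mu(S)}2 .
\]
Hence, whether or not the intersection is empty,
\[
\mu\big(S_\eps(f)\cap S_\eps(f')\big)\le\frac{4|F|^2}{\mu(S)} .
\]
Since $v$ is independent of $w$,
\[
E\big[|F|^2\,\big|\,w\big]=\int_S\int_S\exp\left(-\frac{\mathrm{Var}(f(x)-f(y))}{16\eps^2}\right)\mu(dy)\mu(dx)\le\kappa\,\mu(S).
\]
This proves (\ref{eq:overlap}).

Finally, let $q(y)=P(y\in S_\eps(f))$. By Fubini's theorem and independence,
\[
\int q^2\,d\mu=E\,\mu\big(S_\eps(f)\cap S_\eps(f')\big)\le4\kappa .
\]
As $E\,\mu(S_\eps(f))=\int q\,d\mu$, the Cauchy--Schwarz inequality gives (\ref{eq:sqrt}). $\Box$

\medskip
A set of small volume can still meet many cells if it is thin or scattered. To rule this out, we apply Lemma \ref{lem:key} to a sup-convolution of $g$, whose near-optimal set contains a thickened copy of $S_\eps(f)$.

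\begin{lemma}\label{lem:cells}
Let $\cK\subset[0,1]^d$ be nonempty and compact, let $g:\cK\to\R$ be any continuous function, and let $f=g+\ip\xi\cdot$ on $\cK$. Partition $[0,1]^d$ into cubes of side $r$, and let $M$ be the number of cubes that meet $S_\eps(f)$. Then
\[
E\,M\le C\max\left\{1,\ r^{-1}\min\{1,\sqrt{\eps/\rho}\}\right\}^d,
\]
where $C$ depends only on $d$.
\end{lemma}

{\noindent\bf Proof.} Put $s=\max\{\sqrt{\eps/\rho},\sqrt d\,r\}$. Since $M\le r^{-d}$ always, it suffices to prove $EM\le C(s/r)^d$, and we may assume $s\le1$. Put $\eps'=\rho s^2$, so that $\eps'\ge\eps$.

For $u,y\in\R^d$, let $f_u=g+\ip u\cdot$ and
\[
\tilde f_u(y)=\max_{x\in\cK}\left\{g(x)-\frac\rho2\|y-x\|^2\right\}+\ip uy .
\]
Completing the square gives
\[
\tilde f_u(y)=\frac{\|u\|^2}{2\rho}+\max_{x\in\cK}\left\{f_u(x)-\frac\rho2\Big\|y-x-\frac u\rho\Big\|^2\right\}.
\]
Thus $\tilde f_u$ is continuous on $\R^d$, has compact superlevel sets, and has maximum $\|u\|^2/(2\rho)+\max f_u$. Writing $B(s)$ for the closed ball of radius $s$ about the origin, we read off
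\begin{equation}\label{eq:sandwich}
S_\eps(f_u)+\frac u\rho+B(s)\ \subset\ S_{2\eps'}(\tilde f_u)\ \subset\ \cK+\frac u\rho+B(2s).
\end{equation}

Apply Lemma \ref{lem:key} to $\tilde f_\xi$ on $\R^d$, with Lebesgue measure and accuracy $2\eps'$. Here $\kappa=(8\sqrt\pi s^2)^d$, and $w=\tilde f_{\bar\xi}$, where $\bar\xi$ is the average of $\xi$ and an independent copy. The intersection in (\ref{eq:overlap}) lies in $S_{2\eps'}(w)$. By (\ref{eq:sandwich}), each of its points has norm at most $\sqrt d+2+\|\bar\xi\|/\rho$. So, with $q(y)=P(y\in S_{2\eps'}(\tilde f_\xi))$,
\[
\int q(y)^2(1+\|y\|)^{d+1}dy\le4\kappa\,E\left(3+\sqrt d+\frac{\|\bar\xi\|}\rho\right)^{d+1}\le Cs^{2d}.
\]
The function $(1+\|y\|)^{-d-1}$ is integrable, so the Cauchy--Schwarz inequality gives $\int q\le Cs^d$. By the first inclusion in (\ref{eq:sandwich}),
\[
E\vol\big(S_\eps(f)+B(s)\big)\le Cs^d .
\]
Each cube has diameter at most $s$, so every cube that meets $S_\eps(f)$ lies in $S_\eps(f)+B(s)$. Hence $r^dEM\le Cs^d$. $\Box$

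\medskip
The next lemma is a routine analysis of elimination for a fixed $f$. We state it for general inputs so that it also covers Theorem \ref{th:intrinsic}. Write $\osc f=\max_\Lambda f-\min_\Lambda f$.

\begin{lemma}\label{lem:elim}
Run SRA with any finite set $\Lambda$, any feature map $\phi:\Lambda\to\R^p$ and any partitions $\cQ_j$. Fix $f$, and suppose that for every $j$ and $Q\in\cQ_j$ there is $\theta\in\R^p$ with
\begin{equation}\label{eq:approx}
|f(x)-\ip\theta{\phi(x)}|\le\frac{\eps_j}{4p}\qquad\mbox{for all }x\in Q\cap\Lambda .
\end{equation}
Let $M_j$ be the number of cells of $\cQ_j$ that meet $S_{8\eps_j}(f|_\Lambda)$, and let $J=1+\lfloor\log_4T\rfloor$. Then
\[
E\sum_{t=1}^T\Big(\max_\Lambda f-f(X_t)\Big)\le\big(1+pn_1|\cQ_1|\big)\osc f+\sum_{j=2}^J8\eps_j\min\{T,\,pn_jM_j\}.
\]
\end{lemma}

{\noindent\bf Proof.} See Appendix \ref{app:elim}. $\Box$

\medskip
We now combine the lemmas. On a cube of side $r_j$, the function $g$ is within $(dr_j)^\beta\le\eps_j/(4p)$ of a Taylor polynomial of degree $\ell$. The tilt is linear, so (\ref{eq:approx}) holds for every value of $\xi$.

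Lemma \ref{lem:cells} with $\cK=\Lambda$ gives $EM_j\le CN(\eps_j)$. By Jensen's inequality,
\[
E\big[8\eps_j\min\{T,pn_jM_j\}\big]\le C\min\left\{T\eps_j,\ \frac{N(\eps_j)\log T}{\eps_j}\right\}\le C\,\Psi(T,\rho)\log T .
\]
There are at most $C\log T$ such terms.

Since $\osc f\le2+\sqrt d\|\xi\|$, the first term in Lemma \ref{lem:elim} has mean at most $C\log T$. By the choice of $\nu$, we have $\max_\cX f-\max_\Lambda f\le C(1+\|\xi\|)/T$, so the restriction to $\Lambda$ costs at most $C$ in expectation. Both terms are absorbed because $\Psi\ge\sqrt T$. This proves Theorem \ref{th:upper}.

\section{Lower Bound Examples}\label{sec:lower}

We now show that no policy improves on $\Psi$, even with the help of extra information.

\begin{theorem}\label{th:lower}
For all $T\ge2$, all $\rho\in(0,1]$ and every policy $\pi$, even one that is told $\rho$ and $\xi$,
\[
\sup_{g\in\cH^\beta}R_T^\pi(g,\rho)\ge c\,\Psi(T,\rho).
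\]
\end{theorem}

The usual construction hides one bump near the optimum. Our adversary cannot do this, because the optimum is located only after $g$ is fixed. It can, however, repeat the bump periodically, so that one copy is close to the optimum wherever the optimum falls. The learner must then find the phase of the pattern, which is a finite-armed bandit problem.

Throughout this section, $a\in(0,1/(4d)]$ is a constant depending only on $d$ and $\beta$. It is taken small enough that the functions below lie in $\cH^\beta$.

\begin{lemma}\label{lem:periodic}
If $\eps\in(0,1]$ and $N(\eps)\ge4^d$, then $\sup_gR_T^\pi(g,\rho)\ge c\min\{T\eps,N(\eps)/\eps\}$.
\end{lemma}

{\noindent\bf Proof.} Put
\[
b=\lceil\sqrt{\rho/\eps}\,\rceil,\qquad k=\lfloor\eps^{-1/\beta}/b\rfloor,\qquad K=k^d,\qquad r=\frac1{bk},\qquad\eta=ad\eps .
\]
Since $b\le2\max\{1,\sqrt{\rho/\eps}\}$, we have $\eps^{-1/\beta}/b\ge N(\eps)^{1/d}/2\ge2$. Therefore $K\ge\max\{2,4^{-d}N(\eps)\}$. Also $r\ge\eps^{1/\beta}$ and $\eta\le1/4$.

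Divide $\cX$ into $b^d$ equal cubical blocks, and divide each block into $K$ cells of side $r$, numbered $1,\dots,K$. Let $U_i$ be the union of the cells numbered $i$. Fix a smooth $\psi:\R^d\to[0,1]$ with compact support in $(0,1)^d$ and maximum $1$. Let $h_i$ be the sum of the copies of $\psi$ rescaled to the cells of $U_i$.

These copies have disjoint supports, so the derivatives of $h_i$ of order $j\le\ell+1$ are bounded by $Cr^{-j}$. A derivative of order $\ell$ thus changes between $x$ and $y$ by at most $Cr^{-\ell}\min\{1,\|x-y\|/r\}$. It follows that $\|h_i\|_\beta\le Cr^{-\beta}\le C/\eps$. For small $a$, the functions
\[
g_0(x)=-\frac{a\rho}2\|x\|^2,\qquad g_i=g_0+\eta h_i\quad(i=1,\dots,K)
\]
therefore belong to $\cH^\beta$.

Let $x^\xi=\xi/(a\rho)$. Its law is $N(0,a^{-2}I)$, so $P(x^\xi\in\cX)\ge c$. Condition on such a $\xi$, and write $f_i=g_i+\ip\xi\cdot$. Then
\[
f_0(x)=\max f_0-\frac{a\rho}2\|x-x^\xi\|^2 .
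\]
The block containing $x^\xi$ has a point where $h_i=1$, and that point is within $\sqrt d/b$ of $x^\xi$. Hence
\[
\max f_i\ge\max f_0+\eta-\frac{a\rho d}{2b^2}\ge\max f_0+\frac\eta2 .
\]
Outside $U_i$ we have $f_i=f_0$. So under $f_i$, every play outside $U_i$ loses at least $\eta/2$.

The rest is the averaging argument of \cite{acfs}. Let $n=\min\{T,\lfloor K/(16\eta^2)\rfloor\}$, and let $T_i$ count the plays in $U_i$ during the first $n$ rounds. Let $P_i$ be the law of these rounds under $f_i$, with expectation $E_i$. The chain rule gives $\KL(P_0,P_i)\le\eta^2E_0T_i/2$. By Pinsker's and Jensen's inequalities,
\[
\frac1K\sum_{i=1}^KE_iT_i\le\frac1K\sum_{i=1}^K\left(E_0T_i+\frac{n\eta}2\sqrt{E_0T_i}\right)\le\frac nK+\frac{n\eta}2\sqrt{\frac nK}\le\frac{5n}8 .
\]
The conditional regret, averaged over $i$, is thus at least $3n\eta/16\ge c\min\{T\eps,N(\eps)/\eps\}$. The functions $g_i$ do not depend on $\xi$, so integrating over $\xi$ finishes the proof. $\Box$

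\medskip
When $N(\eps)$ is small there is no room to hide a bump. The learner must still locate the top of a smooth peak, and this costs $\sqrt T$.

\begin{lemma}\label{lem:root}
We have $\sup_gR_T^\pi(g,\rho)\ge c\sqrt T$.
\end{lemma}

{\noindent\bf Proof.} See Appendix \ref{app:root}. $\Box$

\medskip
Now fix $\eps\in(0,1]$. If $N(\eps)\ge4^d$, we use Lemma \ref{lem:periodic}. Otherwise
\[
\min\{T\eps,N(\eps)/\eps\}\le\sqrt{TN(\eps)}\le2^d\sqrt T,
\]
and we use Lemma \ref{lem:root}. Taking the supremum over $\eps$ proves Theorem \ref{th:lower}.

\medskip
{\noindent\bf Remark.} The same proof works for a H\"older ball of any fixed radius. After rescaling the cube, it shows that the exponents in Theorem \ref{th:intrinsic} are optimal for integer $D$.

It also shows that, for $\beta<2$, no smooth Gaussian perturbation gives a better exponent of $T$ than a linear one. Replace $\ip\xi\cdot$ by any centered Gaussian process $G$ with $C^2$ paths. Take $g_0=-\frac a4\|x-\bar x\|^2$, where $\bar x$ is the center of the cube. With positive probability, $G$ is so small in $C^2$ that $f_0=g_0+G$ has an interior maximizer $x^*$ and a Hessian of norm at most $a$ everywhere. Then $f_0(x)\ge\max f_0-\frac a2\|x-x^*\|^2$, which is all that the proof of Lemma \ref{lem:periodic} needs when $\rho=1$.

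\section{Numerical Comparison}

Table \ref{tab} evaluates the exponent of $T$ in Corollary \ref{cor:rate} for fixed $\rho$. The gain is modest for Lipschitz rewards and grows quickly as $\beta$ approaches $2$. Smoothness beyond $\beta=2$ no longer changes the exponent, although it improves the dependence on $\rho$.

\begin{table}[h]\centering
\begin{tabular}{|c|cc|cc|cc|}
\hline
 & \multicolumn{2}{c|}{$d=2$} & \multicolumn{2}{c|}{$d=10$} & \multicolumn{2}{c|}{$d=100$}\\
$\beta$ & worst case & smoothed & worst case & smoothed & worst case & smoothed\\ \hline
$1$   & 0.750 & 0.667 & 0.917 & 0.857 & 0.990 & 0.981\\
$3/2$ & 0.700 & 0.571 & 0.885 & 0.727 & 0.985 & 0.946\\
$2$   & 0.667 & 0.500 & 0.857 & 0.500 & 0.981 & 0.500\\
$4$   & 0.600 & 0.500 & 0.778 & 0.500 & 0.963 & 0.500\\ \hline
\end{tabular}
\caption{Optimal regret exponents without and with a random linear perturbation}\label{tab}
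\end{table}

\section{Conclusion and Future Work}

We have determined, up to logarithms, the regret of continuum-armed bandits when an adversarial H\"older function receives a random linear perturbation. The perturbation halves the dimension of Lipschitz problems. It removes the dimension from the exponent of $T$ precisely when $\beta\ge2$. Both facts follow from one inequality on the overlap of two independent near-optimal sets.

Several questions remain. Our bounds differ by a factor $\log^2T$, and we have not tracked how the constants grow with $d$. The algorithm maintains a grid of size exponential in $d$, so the result concerns regret and not running time. For fractal action sets we have only upper bounds, and it would be interesting to find the geometric quantity that gives the exact smoothed exponent of every set.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:elim}}\label{app:elim}

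Call the $n_j$ consecutive plays of one point a run. The point and the length of a run are fixed before its noise is drawn. So the probability that a run is completed and its average misses the mean by more than $\eps_j/(2p)$ is at most
\[
2\exp\left(-\frac{n_j\eps_j^2}{8p^2}\right)\le2T^{-3}.
\]
At most $T$ runs are started. The event that some completed run misses therefore has probability at most $2T^{-2}$, and it contributes at most $\osc f$ to the expected regret. We work on its complement.

Consider a completed stage $j$ and a point $x\in\cA_j\cap Q$. By (\ref{eq:approx}) and Step 2(a),
\[
\Big|f(x)-\sum_i\alpha_i(x)f(y_i)\Big|\le(p+1)\frac{\eps_j}{4p}\le\frac{\eps_j}2 .
\]
The noise adds at most $p\cdot\eps_j/(2p)$, so $|\hat f_j-f|\le\eps_j$ on $\cA_j$.

By induction, a maximizer $x^\circ$ of $f$ on $\Lambda$ is never removed. Every $x\in\cA_{j+1}$ satisfies
\[
f(x)\ge\hat f_j(x)-\eps_j\ge\hat f_j(x^\circ)-3\eps_j\ge f(x^\circ)-4\eps_j .
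\]
Thus $\cA_j\subset S_{8\eps_j}(f|_\Lambda)$ for every stage $j\ge2$ that is started. Such a stage lasts at most $\min\{T,pn_jM_j\}$ rounds, and each round loses at most $8\eps_j$. Stage $1$ loses at most $pn_1|\cQ_1|\osc f$. Finally, stage $j\ge2$ starts only if $4^{j-1}\le n_{j-1}\le T$, which forces $j\le J$. $\Box$

\subsection{Proof of Lemma \ref{lem:root}}\label{app:root}

We use the uninformative-action argument of \cite{broder,wdy}, in which two reward functions agree at the optimum of one of them. Here that optimum depends on $\xi$, so we add a random constant to $g$ to make such a pairing possible.

Let $\bar x$ be the center of the cube and put $\delta=T^{-1/4}/4$. For $s\in\{0,1\}$ and $|\zeta|\le1/4$, let
\[
g_{s,\zeta}(x)=-\frac a2\|x-\bar x\|^2+sa\delta x_1+\zeta .
\]
These functions lie in $\cH^\beta$ for small $a$. Let $L(s,\zeta,\xi)$ be the regret under $g_{s,\zeta}$, conditional on $\xi$. Put $x^\xi=\bar x+\xi/a$. Since $\rho\le1$, the event $\mathcal E=\{x^\xi\in[1/4,3/4]^d\}$ has probability at least $c$.

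Fix $\xi$ in $\mathcal E$ and $|\zeta|\le1/8$, and put $\zeta'=\zeta-a\delta x^\xi_1$, so that $|\zeta'|\le1/4$. Let $f_0$ and $f_1$ be the mean rewards for $g_{0,\zeta}$ and $g_{1,\zeta'}$. Denote the corresponding laws by $P_0,P_1$ and the conditional regrets by $L_0,L_1$. Then
\[
\max f_0-f_0(x)=\frac a2\|x-x^\xi\|^2,\qquad\max f_1-f_1(x)=\frac a2\|x-x^\xi-\delta e_1\|^2,
\]
and $f_1(x)-f_0(x)=a\delta(x_1-x_1^\xi)$. By the chain rule,
\[
\KL(P_0,P_1)=\frac{a^2\delta^2}2E_0\sum_t(X_{t,1}-x^\xi_1)^2\le a\delta^2L_0 .
\]

Let $V$ be the event that at least half of the plays have $X_{t,1}\ge x_1^\xi+\delta/2$. The loss is at least $aT\delta^2/16$ on $V$ under $f_0$, and also on $V^c$ under $f_1$. The Bretagnolle--Huber inequality \cite[Theorem 2.2]{tsybakov} states that $P_0(V)+P_1(V^c)\ge\frac12e^{-\KL(P_0,P_1)}$. Hence
\[
L_0+L_1\ge\frac{a\sqrt T}{512}\exp\left(-\frac{aL_0}{16\sqrt T}\right).
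\]
Whether or not $L_0\ge\sqrt T$, it follows that $L_0+L_1\ge c\sqrt T$.

Now average over uniform $s$ and $\zeta$. For fixed $\xi$ the map $\zeta\mapsto\zeta'$ is a translation, so
\[
\sup_gR^\pi_T(g,\rho)\ge E\int_{-1/4}^{1/4}\big(L(0,\zeta,\xi)+L(1,\zeta,\xi)\big)d\zeta
\ge E\left[1_{\mathcal E}\int_{-1/8}^{1/8}(L_0+L_1)\,d\zeta\right]\ge c\sqrt T.\quad\Box
\]

\subsection{Proof of Corollary \ref{cor:rate}}\label{app:rate}

By (\ref{eq:N}), $N(\eps)=\max\{1,N_0(\eps)\}$, where $N_0(\eps)=\min\{\eps^{-d/\beta},\rho^{-d/2}\eps^{-z}\}$. The first entry of this minimum is the smaller one exactly when $\eps\ge\rho$. Thus $\Psi=\max\{\sqrt T,\Psi_0\}$, where
\[
\Psi_0=\sup_{0<\eps\le1}\min\{T\eps,\ \eps^{-1-d/\beta},\ \rho^{-d/2}\eps^{-1-z}\}.
\]
The first two entries cross at $\eps=\rho_T$. If $\rho\le\rho_T$, the third entry is not smaller there, so $\Psi_0=T\rho_T\ge\sqrt T$.

Suppose that $\rho>\rho_T$. On $[\rho,1]$ the minimum equals the second entry, which is decreasing. So we may restrict to $\eps\le\rho$, where only the first and third entries matter. If $z\le-1$, both are nondecreasing, and $\Psi_0=\rho^{-1-d/\beta}$. If $z>-1$, they cross at $\eps=(T\rho^{d/2})^{-1/(z+2)}\le\rho$, which gives the stated value. $\Box$

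\subsection{Proof of Theorem \ref{th:intrinsic}}\label{app:intrinsic}

Here constants depend only on $A$ and $D$. Let $\Lambda$ be a maximal $(1/T)$-separated subset of $\cX$, so that $|\Lambda|\le AT^D$. Put
\[
\lambda=1+\sqrt{2\log(2T^2|\Lambda|^2)}\le C\sqrt{\log T},\qquad r_j=\frac{\eps_j}{4\lambda}.
\]
Let $Z_j$ be a maximal $r_j$-separated subset of $\Lambda$. Let $\cQ_j$ partition $\Lambda$ by assigning each point to a nearest point of $Z_j$, which we call the center of its cell. The policy is SRA with these inputs, $p=1$ and $\phi\equiv1$.

\emph{Discretization.} Let $\pi_i(x)$ be a nearest point to $x$ in a maximal $(2^{-i}/T)$-separated subset of $\cX$, where for $i=0$ this subset is $\Lambda$. The vectors $\pi_i(x)-\pi_{i-1}(x)$ have norm at most $3\cdot2^{-i}/T$, and there are at most $A^2(2^iT)^{2D}$ of them. The Gaussian maximal inequality gives
\[
E\sup_{x\in\cX}\ip\xi{x-\pi_0(x)}\le\sum_{i\ge1}\frac{3\cdot2^{-i}}T\sqrt{2\log\big(A^2(2^iT)^{2D}\big)}\le\frac{C\sqrt{\log T}}T .
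\]
As $g$ is $1$-Lipschitz, the restriction to $\Lambda$ costs at most $C\sqrt{\log T}$.

\emph{Approximation.} Let $\mathcal E$ be the event that $f$ is $\lambda$-Lipschitz on $\Lambda$. A union bound over pairs gives $P(\mathcal E^c)\le T^{-2}$ and $E(\osc f)^2\le C\log T$. By the Cauchy--Schwarz inequality, $\mathcal E^c$ contributes at most $C\sqrt{\log T}$ to the regret. On $\mathcal E$, condition (\ref{eq:approx}) holds with $\theta$ equal to the value of $f$ at the center. The first term in Lemma \ref{lem:elim} is then at most $C\lambda^{D+1}\log T$.

\emph{Counting.} On $\mathcal E$, the center of each cell counted by $M_j$ lies in $S_{9\eps_j}(f|_\Lambda)$. Apply Lemma \ref{lem:key} on $\Lambda$, with counting measure on $Z_j$ and accuracy $9\eps_j$. The total mass is at most $Ar_j^{-D}$. Summing over shells of width $R=36\eps_j/\rho$ gives
\[
\kappa\le\sum_{i\ge0}e^{-i^2}A\left(\frac{(i+1)R}{r_j}\right)^D\le C\left(\frac\lambda\rho\right)^D .
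\]
By (\ref{eq:sqrt}), $E[M_j1_{\mathcal E}]\le C\lambda^D(\rho\eps_j)^{-D/2}$.

Put $H=(\log T)^{1+D/2}\rho^{-D/2}$. The sum in Lemma \ref{lem:elim} then contributes at most
\[
C\sum_{j\ge2}\min\{T\eps_j,\ H\eps_j^{-1-D/2}\}\le CT\left(\frac HT\right)^{\frac2{D+4}}=C(T\log T)^{\frac{D+2}{D+4}}\rho^{-\frac D{D+4}},
\]
because the terms decay geometrically on both sides of the crossing point. All other contributions are powers of $\log T$ and are absorbed. $\Box$

\subsection{Proofs of Corollaries \ref{cor:zoom} and \ref{cor:exact}}\label{app:cor}

For Corollary \ref{cor:zoom}, take $\rho=1$ and fix an integer $n$. Let $Z_j$ contain one point of $\cX$ from each dyadic cube of side $2^{-j}$ that meets $\cX$. If $\|\xi\|\le n$ and a cube meets $S_{2^{-j}}(f)$, then its representative lies in $S_\eps(f)$ for $\eps=(1+\sqrt m(1+n))2^{-j}$.

For this $\eps$ and counting measure on $Z_j$, the quantity $\kappa$ is bounded in terms of $m$ and $n$ alone. By (\ref{eq:sqrt}),
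\[
E\big[\#_j(S_{2^{-j}}(f))\,1\{\|\xi\|\le n\}\big]\le C_{m,n}\sqrt{\#_j(\cX)} .
\]
We apply Markov's inequality and the Borel--Cantelli lemma, and then take a union over $n$. Almost surely, $\#_j(S_{2^{-j}}(f))\le j^2\sqrt{\#_j(\cX)}$ for all large $j$. Gaussian measure and Lebesgue measure have the same null sets, so the corollary follows.

For Corollary \ref{cor:exact}, run SRA with $\nu=\lceil\eps^{-1/\min\{\beta,1\}}\rceil$ and $n_j=1$ for $J=\lceil\log_2(1/\eps)\rceil$ stages, and return any survivor. The argument of Appendix \ref{app:elim} now holds with certainty. So the error is at most $4\eps_J+C(1+\|\xi\|)\eps$, which has mean at most $C\eps$.

By Lemma \ref{lem:cells}, the expected number of evaluations is at most $C\sum_{j\le J}N(\eps_j)$. If $\beta\le2$, then $N(\eps_j)\le\rho^{-d/2}\eps_j^{-z}$, which gives the first two bounds. If $\beta>2$, then $N\le1+N_0$, with $N_0$ as in Appendix \ref{app:rate}. The values $N_0(\eps_j)$ are at most $N_0(\rho)=\rho^{-d/\beta}$ and decay geometrically on both sides of $\rho$, which gives the third bound. $\Box$

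\end{document}
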